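# A Depth Hierarchy for Multiplicative and Noise-Tolerant ReLU Networks on Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Does every additional layer help a neural network approximate smooth functions in high dimension? For unrestricted ReLU networks this question is tied to open problems on threshold circuits. We answer it for networks that tolerate a polynomially small amount of noise. For all $L$ and $C$ we construct a polynomial on $[-1,1]^d$ of unit norm and of degree independent of $d$. A ReLU network with $L+1$ hidden layers and $\mathcal O(d)$ neurons approximates it to any fixed accuracy, even when the input and output of every neuron are perturbed by Gaussian noise of relative size $d^{-\delta}$, where $\delta=\delta(L,C)>0$. Under the same noise, no network with $L$ hidden layers and $d^C$ neurons does noticeably better in $L_2$ than the zero function, whatever its weights and Lipschitz activations. For multiplicative networks of fan-in at most $d^\delta$ the hierarchy holds without noise, while multiplication gates of large fan-in halve the required depth. The key step represents a noisy ReLU network as a mixture of analytic networks, whose derivatives can be studied by rank methods from algebraic complexity.

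## 1 Introduction

Modern architectures draw their power from stacking layers and, in attention modules and hypernetworks (Ha et al., 2017), from multiplying neurons together. Ben-Shaul et al. (2023) asked how many layers and neurons multiplicative and ReLU networks need in order to approximate smooth functions in $L_2$. They constructed approximants of both kinds and compared their sizes. To conclude that an architecture really needs more layers or neurons, one needs lower bounds.

For one hidden layer such bounds are known. Eldan & Shamir (2016) and Daniely (2017) separated one hidden layer from two, and Rolnick & Tegmark (2018) and Allen-Zhu & Li (2020) treated polynomial targets. At larger depths, Telgarsky (2016) used rapidly oscillating targets. More recently, Safran (2026) obtained an exponential $L_2$ depth hierarchy for ReLU networks, and Krishnan & Mossel (2026) obtained separations at all depths for exact computation on binary inputs.

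These results for larger depths do not reach the regime in which the domain, the Lipschitz constant of the target and the inverse accuracy are all polynomial in the dimension. There is a reason for this. In that regime, superpolynomial lower bounds for ReLU networks with three or more hidden layers would settle long-standing problems in circuit complexity, and at larger depths they meet the natural-proofs barrier (Vardi & Shamir, 2020; Vardi et al., 2021). One may instead restrict the networks. Ren et al. (2026) separated constant from logarithmic depth for regular activations and spectrally bounded weights, by showing that such networks are close to polynomials of low degree. That argument needs a target of high degree.

In this paper we separate every depth from the next, for a polynomial of constant degree under the uniform distribution. For ReLU networks we assume only a bounded *signal-to-noise ratio*: each neuron is subject to unit Gaussian noise, and its values rarely exceed $d^\delta$. Noise of this kind is a classical model of analog computation (Maass & Orponen, 1998), and a related stability has been observed in trained networks (Arora et al., 2018). Our main result, Theorem 3, states that $L+1$ layers and $\mathcal O(d)$ neurons achieve any fixed accuracy, whereas $L$ layers and $d^C$ neurons leave all but a $d^{-1/8}$ fraction of the variance unexplained. With an arbitrary polynomial signal-to-noise ratio one would be back at the barrier. For multiplicative networks we need neither noise nor any bound on weights or values (Theorem 1). Table 1 summarizes the comparison.

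The algebraic part of the proof adapts the partial derivative method of Nisan & Wigderson (1997), in the lopsided form that Limaye et al. (2021) introduced to prove lower bounds and a depth hierarchy for *exact* algebraic computation. Our block sizes are in the spirit of Bhargav et al. (2022). Rank is destroyed by arbitrarily small errors, and a ReLU network has no useful higher derivatives. Our contribution is to overcome these two obstacles.

| Model | Hidden layers | Target | Error in the lower bound | Reference |
|---|---|---|---|---|
| ReLU and others | $1$ vs. $2$ | radial | constant | Eldan & Shamir (2016) |
| ReLU | $L$ vs. $\mathcal O(L^3)$ | rapidly oscillating | constant | Telgarsky (2016) |
| Regular, bounded spectral norms | constant vs. logarithmic | high degree | constant | Ren et al. (2026) |
| Multiplicative, fan-in $\le d^\delta$ | $L$ vs. $L+1$ | constant degree | $1-o(1)$ | This paper |
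| ReLU, signal-to-noise ratio $\le d^\delta$ | $L$ vs. $L+1$ | constant degree | $1-o(1)$ | This paper |

*Table 1: Selected depth separations. Our targets have norm 1, so the zero function has error 1.*

## 2 Problem Setup

Let $B=[-1,1]^d$ carry the uniform probability measure, and let $\|\cdot\|_2$ be the norm of $L_2(B)$. Fix integers $L,C\ge1$. Throughout, $d$ is sufficiently large in terms of $L$ and $C$. Implied constants depend only on $L$ and $C$ unless we say otherwise.

### 2.1 Target Functions

**Parameters.** Put $K=5CL$, $k_{-1}=k_0=1$ and $a_1=1$, and define

$$k_i=a_ik_{i-1}+k_{i-2}\quad(1\le i\le L+1),\qquad a_i=4Kk_{i-1}\quad(2\le i\le L+1).$$

Let $k=k_{L+1}$, so that $k\le(10K)^{2^L}$. Going backwards, define

$$r_{L+1}=0,\qquad r_L=1,\qquad r_{i-2}=a_ir_{i-1}+r_i\quad(1\le i\le L+1).$$

Finally, set

$$n=\big\lfloor (d/k)^{1/r_{-1}}\big\rfloor,\qquad \delta=\frac1{1000Lk},\qquad R=d^\delta,\qquad H=R^5 .$$

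**A tree of hypernetworks.** At each node of the target, one array serves as the weights of a multilinear layer that is applied to other arrays.

**Definition 1 (Target).** An *array of type $i$* is a family of polynomials indexed by $[n]^{r_i}$, defined as follows. For $i\in\{-1,0\}$, its entries are $\sqrt3$ times distinct input coordinates, which form a *block of type $i$*. For $i\ge1$, take an array $A$ of type $i-2$ and arrays $Y_1,\dots,Y_{a_i}$ of type $i-1$, on disjoint sets of coordinates, and put

$$F[\gamma]=n^{-a_ir_{i-1}/2}\sum_{\beta_1,\dots,\beta_{a_i}\in[n]^{r_{i-1}}}A[\beta_1,\dots,\beta_{a_i},\gamma]\prod_{j=1}^{a_i}Y_j[\beta_j],\qquad\gamma\in[n]^{r_i}.\tag{1}$$

The target $f$ is the single entry of an array of type $L+1$.

An array of type $i$ involves $k_i$ blocks. Thus $f$ involves $k$ blocks of at most $d/k$ coordinates each, and it is linear in each block. Appendix A spells out the case $L=1$.

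By induction, the free indices of an array of type $i$ belong to one block whose type has the parity of $i$. Each summation index in (1) therefore joins a block of type $0$ to a block of type $-1$. In $f$ all indices are summed, so

$$f(x)=3^{k/2}J^{-1/2}\sum_{\alpha=1}^{J}x^+_\alpha x^-_\alpha .\tag{2}$$

Here $x^+_1,\dots,x^+_J$ lists all products of one coordinate from each block of type $0$, and $x^-_1,\dots,x^-_J$ lists all such products for type $-1$. It follows that

$$\|f\|_2=1,\qquad \|f\|_{\mathcal W^{k,2}}:=\Big(\sum_{|\alpha|\le k}\|\partial^\alpha f\|_2^2\Big)^{1/2}=2^k .$$

In particular, $f$ lies in a Sobolev ball whose radius does not depend on $d$.

### 2.2 Neural Network Architectures

**Definition 2 (Network).** A network of depth $L$ has neurons in layers $1,\dots,L$. A neuron computes an *activation* $y=\sigma(z_1,\dots,z_m)$. Its *pre-activations* $z_j$ are affine functions of the inputs and of the neurons in earlier layers. The *gate* $\sigma:\mathbb R^m\to\mathbb R$ and the *fan-in* $m$ may vary between neurons. The output $N(x)$ is an affine function of the inputs and the neurons. The network is *layered* if each affine function uses only the preceding layer.

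A ReLU network has gates $\sigma(z)=\max(z,0)$. A multiplicative network has gates $\sigma(z)=z_1\cdots z_m$. Our lower bounds allow skip connections, and all our constructions are layered.

**Definition 3 (Noise and range).** In the *noisy evaluation* of a network, each neuron computes

$$y=\sigma(z_1+\xi_1,\dots,z_m+\xi_m)+\xi',$$

where all noise variables are independent standard Gaussians. We write $\widetilde N(x)$ for the resulting output. The network has *range $R$* if, with probability at least $1-1/d$ over $x\in B$ and the noise, all pre-activations and activations lie in $[-R,R]$.

A ReLU neuron can be rescaled freely, so the range is the ratio between its largest typical signal and its noise. Any constant-depth ReLU network with polynomial size and weights can be rescaled so that its range is polynomial and the noise has a negligible effect. Our restriction lies in the smallness of the exponent $\delta$.

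## 3 Representation Power of Networks of Bounded Depth

We first show that a matrix of derivatives of a smooth network has low rank, and convert this into a bound on the $L_2$ error. We then treat multiplicative networks, analytic networks and finally ReLU networks. Proofs not given here are in Appendix B.

**Derivatives of a network.** For a smooth function $g$, let $Dg(x)$ be the $J\times J$ matrix of its mixed partial derivatives with one derivative in each block. Rows correspond to the monomials $x_\alpha^+$ and columns to the monomials $x_\beta^-$. By (2), $Df=3^{k/2}J^{-1/2}I$. Put $\rho=d^{-2C-1}$.

**Lemma 1.** *Let $N$ have depth $L$, at most $d^C$ neurons, and $C^\infty$ gates of fan-in at most $H$. Then $\operatorname{rank}DN(x)\le\rho J$ for every $x$.*

**From rank to approximation error.** We integrate by parts along random tori. Similar rotations are used for Gaussian inputs by Pisier (1986) and Kane (2011). Let $(x_i,v_i)$, $i\le d$, be the first two coordinates of independent uniform points on the unit sphere of $\mathbb R^3$. Then $x$ is uniform on $B$. For $\theta\in\mathbb R^k$ and $i$ in block $j$, put

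$$x_i(\theta)=x_i\cos\theta_j+v_i\sin\theta_j,\qquad v_i(\theta)=-x_i\sin\theta_j+v_i\cos\theta_j,$$

and leave unused coordinates fixed. These rotations preserve the law of $(x,v)$. An event is *invariant* if all of them preserve it. Define

$$Q(x,v)=\partial_{\theta_1}\cdots\partial_{\theta_k}N(x(\theta))\big|_{\theta=0}=\sum_{\alpha,\beta}DN(x)_{\alpha\beta}\,v^+_\alpha v^-_\beta .$$

**Lemma 2.** *Let $N$ be smooth with $\operatorname{rank}DN\le\rho J$ on $B$. Let $G$ be an invariant event, $\eta=\Pr[G^c]$ and $M^2=\mathbb E[1_GQ^2]$. Then*

$$\|N-f\|_2^2\ge1-\mathcal O\big((1+M)(\sqrt\rho+\sqrt\eta)\big).$$

The lemma does not require the derivatives of $N$ to approximate those of $f$. A crude upper bound on most tori is enough.

**Multiplicative networks.** For polynomial gates this bound is automatic.

**Theorem 1.** *The following statements hold without noise.*

*(a) A layered multiplicative network of depth $L+1$, with $\mathcal O(d)$ neurons of fan-in at most $k$, computes $f$ exactly.*

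*(b) Let $N$ have depth $L$, at most $d^C$ neurons, arbitrary weights, and $C^\infty$ gates of fan-in at most $R$. If the gates are polynomials of degree at most $R$, or if $\|N\|_{\mathcal W^{k,2}}\le d^C$, then $\|N-f\|_2^2\ge1-d^{-1/8}$.*

*(c) Layered multiplicative networks of depth $\lceil(L+1)/2\rceil$, with $\mathcal O(d)$ neurons of fan-in $\mathcal O(d)$, approximate $f$ arbitrarily well in $\mathcal W^{k,2}$.*

Parts (a) and (b) give a depth hierarchy for multiplicative networks. Parts (b) and (c), with $L=2\ell-1$, give a provable advantage of multiplication. In Sobolev norm, $\ell$ layers of wide product gates achieve what $2\ell-1$ ordinary layers with $d^C$ neurons cannot, for any smooth activation and any weights.

**Analytic activations.** Call a network with $C^\infty$ gates *regular* if the following conditions hold.

1. Its weights and biases are at most $e^H$ in absolute value.
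2. Each gate has fan-in at most $H$ and extends holomorphically, with modulus at most $e^H$, to $\{\zeta:|\mathrm{Re}\,\zeta_j|<3H,\ |\mathrm{Im}\,\zeta_j|<1/H\text{ for all }j\}$.
3. Outside a set of inputs of measure at most $d^{-1/2}$, all pre-activations lie in $[-H,H]$.

The second condition holds for tanh, the sigmoid, softplus, SiLU and GELU.

**Theorem 2.** *Every regular network $N$ of depth $L$ with at most $d^C$ neurons satisfies $\|N-f\|_2^2\ge1-\mathcal O(d^{-1/6})$.*

**ReLU networks.** Freezing the noise of a ReLU network only moves its kinks. Averaging over the noise gives a smooth function, but one that is no longer presented as a network of depth $L$. We instead sample each neuron through its quantile function, a device used for gradient estimation by Figurnov et al. (2018). This keeps the architecture and makes every gate analytic.

For a gate $\sigma$, let $\Gamma(z,y)=\Pr[\sigma(z+\xi)+\xi'\le y]$. This function is continuous and strictly increasing in $y$. For $\omega\in(0,1)$, define $g_\omega(z)$ by $\Gamma(z,g_\omega(z))=\omega$. If $\omega$ is uniform, then $g_\omega(z)$ has the law of $\sigma(z+\xi)+\xi'$.

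**Lemma 3.** *Let $\sigma:\mathbb R^m\to\mathbb R$ be $R$-Lipschitz in the Euclidean norm, and let $e^{-R}\le\omega\le1-e^{-R}$. Then $g_\omega$ is $R$-Lipschitz. It extends holomorphically to $\{\zeta\in\mathbb C^m:|\mathrm{Im}\,\zeta|<R^{-4}\}$, where $|g_\omega(\zeta)-g_\omega(\mathrm{Re}\,\zeta)|\le1$.*

We can now state the main result. Expectations are over both $x\in B$ and the noise.

**Theorem 3.** *Let $L,C\ge1$, and let $f$ and $R=d^\delta$ be as in Section 2.1.*

*(a) For every $\epsilon>0$ and all $d\ge d_0(L,C,\epsilon)$, some layered ReLU network of depth $L+1$ and range $R$, with $\mathcal O_\epsilon(d)$ neurons, satisfies*

$$\mathbb E\big(\widetilde N(x)-f(x)\big)^2\le\epsilon .$$

*(b) For all $d\ge d_0(L,C)$, every network of depth $L$ and range $R$, with at most $d^C$ neurons and arbitrary weights, whose gates are $R$-Lipschitz and have fan-in at most $R$, satisfies*

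$$\mathbb E\big(\widetilde N(x)-f(x)\big)^2\ge1-d^{-1/8}.$$

*Proof of (b).* We may assume that the error is at most $1$, so that $\mathbb E\widetilde N^2\le4$. Let $E$ be the event that all pre-activations, all activations and the output lie in $[-R,R]$. Then $\Pr[E]\ge1/2$.

We first bound the weights. Let $z$ be a pre-activation or the output. Let $z^{(\ell)}$ be the part of this affine function that involves the bias, the inputs and layers $1,\dots,\ell$. Suppose that $|z^{(\ell)}|\le T_\ell$ on $E$, as holds with $T_L=R$. The output noise $\xi'$ of a neuron in layer $\ell$ enters $z^{(\ell)}$ only through the term $w\xi'$, where $w$ is the weight of that neuron. The density of $\xi'$ is at most $1/2$, so

$$\tfrac12\le\Pr\big[|z^{(\ell)}|\le T_\ell\big]\le T_\ell/|w| .$$

Hence $|w|\le2T_\ell$, and we may take $T_{\ell-1}=(1+2d^CR)T_\ell$. The inputs have density $1/2$, so their weights are at most $2T_0$ for the same reason. The bias is then at most $(1+2d)T_0$. All weights and biases are therefore $d^{\mathcal O(1)}\le e^H$.

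Now give each neuron an independent uniform seed in $(0,1)$, and replace its noisy gate by the corresponding quantile function. For each vector $\omega$ of seeds this gives a deterministic network $N_\omega$ with the same architecture and weights. By induction over the layers, for each fixed $x$ the values in $N_\omega$ have the same joint law as those in the noisy evaluation. In particular,

$$\mathbb E\big(\widetilde N(x)-f(x)\big)^2=\mathbb E_\omega\|N_\omega-f\|_2^2 .$$

Call $\omega$ *good* if all seeds lie in $[e^{-R},1-e^{-R}]$ and, outside a set of inputs of measure at most $d^{-1/2}$, all pre-activations and activations of $N_\omega$ lie in $[-R,R]$. By a union bound and Markov's inequality, $\omega$ is good with probability at least $1-2d^Ce^{-R}-d^{-1/2}$.

For good $\omega$ the network $N_\omega$ is regular. Conditions 1 and 3 have been checked. For condition 2, note that $|\mathrm{Im}\,\zeta_j|<1/H$ for all $j$ implies $|\mathrm{Im}\,\zeta|<\sqrt R/H<R^{-4}$, so Lemma 3 applies. Each new gate takes a value in $[-R,R]$ at some point of $[-R,R]^m$. Its modulus on the required domain is thus at most $R+4RH\sqrt m+1\le e^H$.

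Theorem 2 now gives $\|N_\omega-f\|_2^2\ge1-\mathcal O(d^{-1/6})$ for every good $\omega$. Averaging over $\omega$ completes the proof. ∎

Letting $C$ grow slowly with $d$ gives one sequence of targets that needs $d^{\omega(1)}$ neurons at depth $L$ and only $d^{1+o(1)}$ at depth $L+1$, at a common range $d^{o(1)}$. The target can also be made bounded. Indeed, $\mathbb Ef^4\le9^k$ by (4) below, so clipping $f$ to $[-U,U]$ moves it by at most $3^k/U$ in $L_2$.

## 4 Conclusions

Earlier work on multiplicative networks bounded the cost of approximating smooth functions from above. We proved lower bounds at every depth. One additional layer can save more than any given polynomial factor in size, both for multiplicative networks and for ReLU networks that tolerate noise. This happens already for polynomials of constant degree under the uniform distribution.

The results have limits. The degree $k$ grows doubly exponentially in $L$, so the bounds are asymptotic. We do not resolve the question for noiseless ReLU networks, but we show that any small approximant of depth $L$ must be fragile. It would be interesting to know whether noise on the pre-activations alone suffices, and whether the result extends to threshold gates.

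## References

- Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. arXiv:2001.04413, 2020.
- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- I. Ben-Shaul, T. Galanti and S. Dekel. Exploring the approximation capabilities of multiplicative neural networks for smooth functions. arXiv preprint, January 2023.
- C. S. Bhargav, S. Dutta and N. Saxena. Improved lower bound, and proof barrier, for constant depth algebraic circuits. *MFCS*, 2022.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.
- A. Daniely. Depth separation for neural networks. *COLT*, 2017.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- M. Figurnov, S. Mohamed and A. Mnih. Implicit reparameterization gradients. *NeurIPS*, 2018.
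- A. Gupta, P. Kamath, N. Kayal and R. Saptharishi. Arithmetic circuits: A chasm at depth three. *FOCS*, 2013.
- D. Ha, A. Dai and Q. Le. Hypernetworks. *ICLR*, 2017.
- D. Kane. A small PRG for polynomial threshold functions of Gaussians. *FOCS*, 2011.
- N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
- M. Kumar. On the power of border of depth-3 arithmetic circuits. *ACM Transactions on Computation Theory*, 2020.
- N. Limaye, S. Srinivasan and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.
- H. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 2017.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 1997.
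- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
- Y. Ren, Z. Wang and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
- D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018.
- I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.
- G. Vardi, D. Reichman, T. Pitassi and O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.

## A Examples

**Example 1.** Let $L=1$ and $a=8K$. Then $(r_{-1},r_0,r_1,r_2)=(a+1,a,1,0)$ and $k=2a+1$. The input consists of an $a$-linear form $A$ on $\mathbb R^n$, matrices $X_j\in\mathbb R^{n\times n^a}$ and vectors $u_j\in\mathbb R^{n^a}$. Up to normalization,

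$$f=A(X_1u_1,\dots,X_au_a).$$

The matrices are the blocks of type $-1$. The form and the vectors are the blocks of type $0$.

## B Proofs

### Proof of Lemma 1

For a set $S$ consisting of $s_0$ blocks of type $0$ and $s_{-1}$ blocks of type $-1$, put $w(S)=r_0s_0-r_{-1}s_{-1}$. We first show that small sets are unbalanced:

$$1\le\ell\le L,\quad0<|S|<k_\ell\quad\Longrightarrow\quad|w(S)|\ge\frac{k}{2k_\ell}.\tag{3}$$

By the recursions, $k_ir_{i-1}+k_{i-1}r_i$ does not depend on $i\in\{0,\dots,L+1\}$. At $i=L+1$ it equals $k$. Since the $k_i$ are nondecreasing and the $r_i$ are nonincreasing, we get $r_{\ell-1}\ge k/(2k_\ell)$. At $i=0$ we get $k=r_{-1}+r_0>r_{-1}$, so $n^k\ge d$ for large $d$.

Let $e_i\in\mathbb Z^2$ count the blocks of each type in an array of type $i$. Then $e_i=a_ie_{i-1}+e_{i-2}$. Consequently $e_{\ell-1},e_\ell$ form a basis of $\mathbb Z^2$, and $w(e_i)=(-1)^ir_i$. Write the count vector of $S$ as $pe_{\ell-1}+qe_\ell$ with integers $p,q$. From $0<pk_{\ell-1}+qk_\ell<k_\ell$ we obtain $p\ne0$ and $pq\le0$. Thus $|w(S)|=|p|r_{\ell-1}+|q|r_\ell\ge r_{\ell-1}$, which proves (3).

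Fix $x$. Let $D_Sg$ be the matrix of mixed partial derivatives of $g$ at $x$ with one derivative in each block of $S$, arranged like $Dg$. The *relative rank* $\operatorname{rr}$ of a $p\times q$ matrix is its rank divided by $\sqrt{pq}$. It is subadditive, and multiplicative under Kronecker products. The shape of $D_Sg$ gives

$$\operatorname{rr}(D_Sg)\le n^{-|w(S)|/2}\le1 .$$

We prove the following claim by induction on $\ell\in\{0,\dots,L\}$. If $z$ is affine in the inputs and in the neurons of layers $1,\dots,\ell$, and $|S|\ge k_{\ell+1}$, then

$$\operatorname{rr}(D_Sz)\le d^{(C+1)\ell-K}.$$

Since $|S|\ge k_1=2$, the bias and the inputs contribute nothing. This settles $\ell=0$. For $\ell\ge1$, let $y=\sigma(z_1,\dots,z_m)$ be a neuron in one of the first $\ell$ layers. By the chain rule,

$$D_Sy=\sum_{\pi}\ \sum_{\iota:\pi\to[m]}\Big(\Big(\prod_{T\in\pi}\partial_{\iota(T)}\Big)\sigma\Big)(z_1,\dots,z_m)\ \bigotimes_{T\in\pi}D_Tz_{\iota(T)},$$

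where $\pi$ ranges over the partitions of $S$. There are at most $(kH)^k\le d$ terms.

If some part has $|T|\ge k_\ell$, the term has relative rank at most $d^{(C+1)(\ell-1)-K}$ by induction. Otherwise $\pi$ has at least $k_{\ell+1}/k_\ell\ge4Kk_\ell$ parts. Then (3) gives $\sum_T|w(T)|\ge2Kk$, so the term has relative rank at most $n^{-Kk}\le d^{-K}$. Summing over the terms and over at most $d^C$ neurons proves the claim.

Finally, take $\ell=L$ and let $S$ contain all blocks. The lemma follows since $(C+1)L-K\le-2C-1$. ∎

### Proof of Lemma 2

We use Bonami's lemma (O'Donnell, 2014, Corollary 9.6). If $p$ is a multilinear polynomial of degree at most $k$ in independent symmetric random variables $u_i$ with $\mathbb Eu_i^4\le9(\mathbb Eu_i^2)^2$, then

$$\mathbb Ep^4\le9^k(\mathbb Ep^2)^2.\tag{4}$$

This applies to $x$. It also applies to $v$ given $x$, because $v_i=\sqrt{1-x_i^2}\cos\phi_i$ with independent uniform angles $\phi_i$.

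Since $f$ is linear in each block, $\partial_{\theta_1}\cdots\partial_{\theta_k}f(v(\theta))=(-1)^kf(x(\theta))$. Integration by parts over $[0,2\pi]^k$ gives

$$\int N(x(\theta))f(x(\theta))\,d\theta=\int Q(x(\theta),v(\theta))f(v(\theta))\,d\theta .$$

The event $G$ and the law of $(x,v)$ are invariant, so

$$\mathbb E[1_GN(x)f(x)]=\mathbb E[1_GQ(x,v)f(v)].\tag{5}$$

Fix $x$ and write $\mathbb E_v$ for the conditional expectation. Put $q^2=\mathbb E_vQ^2$, $M_x^2=\mathbb E_v[1_GQ^2]$ and $\eta_x=\mathbb E_v1_{G^c}$. The monomials $v_\alpha^+v_\beta^-$ are orthogonal. Let $\Lambda_\pm$ be the diagonal matrices of the $L_2$ norms of the $v^\pm_\alpha$, which are at most $1$. Then $q=\|\Lambda_+DN\Lambda_-\|_F$ and $\mathbb E_vf(v)^2\le3^k$. The nuclear norm of a matrix of rank at most $\rho J$ is at most $\sqrt{\rho J}$ times its Frobenius norm. Therefore

$$|\mathbb E_v[Qf(v)]|=|\langle\Lambda_+DN\Lambda_-,\Lambda_+Df\Lambda_-\rangle|\le\sqrt{\rho J}\,q\,\|Df\|_{\rm op}=3^{k/2}\sqrt\rho\,q.\tag{6}$$

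We claim that

$$|\mathbb E_v[1_GQf(v)]|=\mathcal O\big(M_x(\sqrt\rho+\sqrt{\eta_x})\big).\tag{7}$$

If $\eta_x>9^{-k}/4$, this follows from Cauchy–Schwarz, which bounds the left side by $3^{k/2}M_x$. Otherwise (4) gives

$$q^2\le M_x^2+3^k\sqrt{\eta_x}\,q^2\le M_x^2+q^2/2,$$

so $q\le\sqrt2M_x$. By Hölder's inequality and (4), $|\mathbb E_v[1_{G^c}Qf(v)]|=\mathcal O(\sqrt{\eta_x}\,q)$. Together with (6), this proves (7).

Average (7) over $x$, and use Cauchy–Schwarz and (5). We obtain $|\mathbb E[1_GNf]|=\mathcal O(M(\sqrt\rho+\sqrt\eta))$. Also $\mathbb E[1_Gf(x)^2]\ge1-3^k\sqrt\eta$ by (4). The lemma follows from $\|N-f\|_2^2\ge\mathbb E[1_Gf^2]-2\mathbb E[1_GNf]$. ∎

### Proof of Theorem 1

*(a)* Compute the arrays of type $i\geq1$ in layer $i$, with one product gate for each term of (1). For $i\ge2$, copy the array $A$ into layer $i-1$ with gates of fan-in one. Each of the $\mathcal O(1)$ arrays costs at most $2n^{r_{i-2}}\le2d$ gates, of fan-in at most $a_i+1\le k$.

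*(b)* We may assume $\|N\|_2\le2$. Apply Lemmas 1 and 2 with $G$ the whole space. If the gates are polynomials of degree at most $R$, then $N(x(\theta))$ is a trigonometric polynomial of degree at most $R^L$ in each variable. Parseval's identity on each torus gives $M\le R^{Lk}\|N\|_2\le d^C$. In the other case,

$$M^2\le\mathbb E\|DN\|_F^2\le\|N\|_{\mathcal W^{k,2}}^2\le d^{2C}.$$

In both cases the squared error is at least $1-\mathcal O(d^{-1/2})$.

*(c)* We use the polarization identity (see Lin et al., 2017)

$$t_1\cdots t_m=\frac1{2^mm!}\sum_{s\in\{\pm1\}^m}s_1\cdots s_m\,(s\cdot t)^m.\tag{8}$$

It turns the network in (a) into a layered network of depth $L+1$ with $\mathcal O(d)$ univariate polynomial gates of degree at most $k$. We merge its layers in pairs, by a real variant of constructions of Gupta et al. (2013) and Kumar (2020). Limaye et al. (2021) use a similar halving.

A neuron in the second layer of a pair computes $q(\sum_ig_i(u_i))$. Here the $u_i$ are the $\mathcal O(d)$ pre-activations of the first layer, and $q,g_i$ are polynomials of degree at most $k$. For $h>0$, the polynomial $p_h(u)=\prod_{j=1}^k(1+jhu)$ has $k$ simple real roots. So does each $p_h+tg_i$ when $t>0$ is small. Hence

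$$U=\prod_i(p_h+tg_i)(u_i),\qquad V=\prod_ip_h(u_i)$$

are products of $\mathcal O(d)$ real affine functions. Moreover, coefficientwise,

$$\lim_{h\to0}\lim_{t\to0}\frac{U-V}t=\lim_{h\to0}\sum_ig_i(u_i)\prod_{j\ne i}p_h(u_j)=\sum_ig_i(u_i).$$

The polynomial $q((U-V)/t)$ is a linear combination of at most $(k+1)^2$ products $U^aV^b$. Each is a single gate of fan-in $\mathcal O(d)$. An unpaired last layer consists of powers, which are already products. For fixed $d$ all degrees stay bounded as $h,t\to0$. The outputs therefore converge to $f$ uniformly on $B$, together with all derivatives. ∎

### Proof of Theorem 2

We may assume $\|N\|_2\le2$. Put $\varrho_\ell=H^{-4\ell}$ and $\tau=(\varrho_{L+1}/\pi)^k$. By the choice of $\delta$, we have $1/\tau=\mathcal O(d^{0.04})$.

Call an input *bad* if some pre-activation exceeds $H$ in absolute value. Let $G$ be the event that $x(\theta)$ is bad for less than a $\tau$ fraction of $\theta\in[0,2\pi]^k$. This event is invariant, and $\eta\le d^{-1/2}/\tau$ by Markov's inequality.

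Fix $(x,v)\in G$ and regard all values in the network as periodic functions of $\theta$. We prove the following statement by induction on $\ell\in\{0,\dots,L\}$.

> The inputs and the neurons of layers $1,\dots,\ell$ extend holomorphically to $\{\|\mathrm{Im}\,\theta\|_\infty<\varrho_\ell\}$, with modulus at most $e^H$.

This is clear for $\ell=0$. Assume it for $\ell$. Let $z$ be a pre-activation of layer $\ell+1$, or the output if $\ell=L$. Then $|z|\le(d^C+d+1)e^{2H}\le e^{3H}$ on this domain. Put $\mu=\max(1,\max_{\mathbb R^k}|z|)$.

Apply Hadamard's three-lines theorem to $\lambda\mapsto z(\theta+\lambda\psi)$, for real $\theta,\psi$ with $\|\psi\|_\infty\le1$. It gives $|z|\le e\mu$ whenever $\|\mathrm{Im}\,\theta\|_\infty\le\varrho_\ell/(3H)$. By the Schwarz lemma, for real $\theta$ and complex $\zeta$ with $\|\zeta\|_\infty<\varrho_{\ell+1}$,

$$|z(\theta+\zeta)-z(\theta)|\le\frac{12H\mu}{\varrho_\ell}\|\zeta\|_\infty<\frac\mu{2H^2}.\tag{9}$$

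Applying (9) at a maximum point of $|z|$, with real $\zeta$, shows:

$$\text{if }\mu>1,\text{ then }|z|\ge\mu/2\text{ on at least a }\tau\text{ fraction of the torus.}\tag{10}$$

Suppose $\ell<L$. By (10) and the definition of $G$, we have $\mu\le2H$. So (9) shows that for $\|\mathrm{Im}\,\theta\|_\infty<\varrho_{\ell+1}$, the value $z(\theta)$ is at distance less than $1/H$ from $[-2H,2H]$. This holds for every pre-activation of layer $\ell+1$. Condition 2 of regularity now completes the induction.

For $\ell=L$, statement (10) gives $\mu^2\le1+4\tau^{-1}\operatorname{avg}_\theta N(x(\theta))^2$. By (9) and Cauchy's estimate, $|Q(x,v)|\le2\mu\varrho_{L+1}^{-k}\le2\mu/\tau$. Taking expectations,

$$M^2\le4\tau^{-2}\big(1+4\tau^{-1}\|N\|_2^2\big)=\mathcal O(\tau^{-3}).$$

Lemmas 1 and 2 give $\|N-f\|_2^2\ge1-\mathcal O(\tau^{-2}d^{-1/4})\ge1-\mathcal O(d^{-0.17})$. ∎

### Proof of Lemma 3

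Moving $z$ to $z'$ changes $\sigma(z+\xi)+\xi'$ by at most $R|z-z'|$. The same then holds for its quantiles, so $g_\omega$ is $R$-Lipschitz.

Replacing $(\sigma,\omega)$ by $(-\sigma,1-\omega)$ negates $g_\omega$, so we may assume $\omega\le1/2$. Fix $z\in\mathbb R^m$ and let $y=g_\omega(z)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m+1}$, and put

$$W=\{(\xi,\xi'):\sigma(z+\xi)+\xi'\le y\}.$$

Then $\gamma(W)=\omega$. With $h=(\zeta,-t)$, a change of variables gives

$$\Gamma(z+\zeta,y+t)=\int_We^{h\cdot u-h\cdot h/2}\,d\gamma(u),$$

which is an entire function of $h$. For complex $h$ with $|h|\le R^{-1/2}$, Hölder's inequality with exponent $R$ bounds its modulus by

$$\omega^{1-1/R}e^{R|h|^2/2}e^{|h|^2/2}\le6\omega .$$

Thus $\Psi(\zeta,t)=\Gamma(z+\zeta,y+t)/\omega-1$ vanishes at the origin and has modulus at most $7$ on this ball.

Next we bound $\kappa=\partial_t\Psi(0,0)$ from below. Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density. The Gaussian isoperimetric inequality (Borell, 1975) states that the $s$-neighbourhood of a set of measure $\omega$ has measure at least $\Phi(\Phi^{-1}(\omega)+s)$. The function defining $W$ is $2R$-Lipschitz, so

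$$\Gamma(z,y+t)\ge\Phi\big(\Phi^{-1}(\omega)+t/(2R)\big)\qquad(t\ge0).$$

Since $\varphi\circ\Phi^{-1}$ is concave, $\varphi(\Phi^{-1}(\omega))\ge2\omega\varphi(0)$. Hence $\kappa\ge\varphi(0)/R\ge1/(3R)$.

Let $t_0=R^{-2}/100$, $|t|=t_0$ and $|\zeta|<R^{-4}$. Cauchy's estimates in $t$ and the Schwarz lemma in $\zeta$ give

$$|\Psi(0,t)-\kappa t|\le14Rt_0^2=0.14\,t_0/R,\qquad|\Psi(\zeta,t)-\Psi(0,t)|\le28\sqrt R\,|\zeta|\le28R^{-7/2}.$$

For large $R$, the sum of these bounds is less than $t_0/(3R)\le|\kappa t|$. By Rouché's theorem, $\Psi(\zeta,\cdot)$ has exactly one zero $t(\zeta)$ in $\{|t|<t_0\}$. This zero is simple, so it depends holomorphically on $\zeta$. For real $\zeta$ it is real by conjugation symmetry, and then $y+t(\zeta)=g_\omega(z+\zeta)$.

We have extended $g_\omega$ to the complex ball of radius $R^{-4}$ about each real point $z$, with values within $t_0\le1$ of $g_\omega(z)$. If two such balls meet, their intersection is convex and contains a nonempty open subset of $\mathbb R^m$. The extensions therefore agree. ∎

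### Proof of Theorem 3(a)

We use noise of standard deviation $\nu=R^{-1/2}$, and show that with probability at least $1-1/d$ all values are at most $R^{1/2}$ in absolute value. By homogeneity of the ReLU, scaling every neuron by $1/\nu$ then gives unit noise and range $R$.

**A product module.** For $m\le k$ and $U\ge1$, let $\psi$ be a continuous piecewise linear function that is within $1/U$ of $u^m$ on $[-U,U]$, agrees with $u^m$ at $\pm U$, and is constant on each side of this interval. Then

$$|\psi(u)-u^m|\le(1+|u|^{m+1})/U\qquad(u\in\mathbb R).$$

Replace each power in (8) by $\psi$, using a separate copy of one fixed ReLU network for each sign vector $s$. This gives a module $\Pi$ with one hidden layer, $\mathcal O_U(1)$ neurons and some Lipschitz constant $\Lambda_U$. Its noisy evaluation $\widetilde\Pi$ differs from $\Pi$ by $\mathcal O_{U,p}(\nu)$ in every $L_p$ norm, uniformly in the input.

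The module has a useful symmetry. If we negate its first input, and exchange the noise between copies whose sign vectors differ only in $s_1$, then its output is negated.

**The network.** Replace each gate of the network in Theorem 1(a) by a module, with $U$ depending on the layer. Let $\widetilde F$ be the resulting noisy version of an array $F$. Call $(F,\widetilde F)$ *symmetric* if its joint law is unchanged when any one pair $(F[\gamma],\widetilde F[\gamma])$ is negated. Input arrays are symmetric.

Consider a step (1); copying is the special case with no $Y_j$. Assume that $(A,\widetilde A)$ is symmetric. It is independent of the pairs $(Y_j,\widetilde Y_j)$ and of the new noise, and each of its entries is read by exactly one module. By the symmetry of the module, the array of pairs

$$\Big(A[\beta,\gamma]\prod_jY_j[\beta_j],\ \ \widetilde\Pi\big(\widetilde A[\beta,\gamma],\widetilde Y_1[\beta_1],\dots,\widetilde Y_{a_i}[\beta_{a_i}]\big)\Big),\tag{11}$$

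indexed by $(\beta,\gamma)$, is symmetric. Hence so is $(F,\widetilde F)$.

**Range.** By this symmetry, Khintchine's inequality and Minkowski's inequality, for $p\ge2$ the $L_p$ norms of $F[\gamma]$ and $\widetilde F[\gamma]$ are at most $\sqrt p$ times the largest $L_p$ norm of the corresponding terms in (11). By induction, the exact entries have moments bounded in terms of $p$ and $k$ alone. Likewise, all pre-activations and activations have moments bounded independently of $d$. There are $\mathcal O(d)$ of them, with a constant depending on the parameters $U$. Markov's inequality with $p=6/\delta$ shows that one of them exceeds $R^{1/2}$ with probability $\mathcal O(d^{-2})\le1/d$.

**Error.** By symmetry, the differences within the pairs (11) are orthogonal. Given the normalization in (1), the $L_2$ error of $\widetilde F[\gamma]$ is at most the largest $L_2$ error of a single term. Let $\varepsilon_\ell$ be the largest $L_2$ error of an entry computed in layer $\ell$, and let $U_\ell$ be the parameter used in that layer. Then $\varepsilon_0=0$ and

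$$\varepsilon_\ell\le\mathcal O(1/U_\ell)+k\Lambda_{U_\ell}\varepsilon_{\ell-1}+\mathcal O_{U_\ell}(\nu).$$

The first term is the error of $\Pi$ on exact entries, so its constant depends only on $k$. Choose $U_{L+1}$ large, then $U_L$, and so on down to $U_1$, all independently of $d$. Since $\nu\to0$, we obtain $\varepsilon_{L+1}^2\le\epsilon$ for all large $d$. ∎
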